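# On the conditional coverage of prediction sets in high dimensional regression and its price in length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a prediction set can hold its nominal level, conditionally on the sample and at a given covariate vector, in a sparse linear model with fixed design and unknown error law. Let $h\le 1$ be the leverage of that vector with respect to the $p_0$ relevant variables. We attach critical lengths $\Lambda_1\le\Lambda_2\le\cdots$ to the error law. When the permitted length lies strictly between $\Lambda_k$ and $\Lambda_{k+1}$, the locally minimax coverage error is of exact order $n^{-1/2}+h^k$. The result assumes a positive error density with finite Fisher information and $2k$ moments, known or consistently selected relevant variables, $p_0\le n/100$ and $p_0/n=O(h+n^{-1/(2k)})$. At level $\alpha$, $\Lambda_k$ equals $2\sum_{j\le k}\log\{(j+\alpha)/(j-\alpha)\}$ for logistic errors, is asymptotic to $4\alpha\sqrt k$ for normal errors, and does not depend on $k$ for Laplace errors.

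*Keywords:* Conditional coverage; Higher order orthogonality; Leverage; Minimax lower bound; Oracle property; Prediction intervals

## 1. Introduction

Suppose that the data follow the linear model
$$y_i=\mathbf x_i'\boldsymbol\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
with nonrandom $\mathbf x_i\in\mathbb R^p$ and iid errors having mean zero and an unknown distribution function (d.f.) $F$. The dimension $p$ may exceed $n$, but $\boldsymbol\beta$ vanishes outside a set $I_n$ of $p_0$ indices. We wish to predict a new response $y_{\mathbf x}=\mathbf x'\boldsymbol\beta+\epsilon_0$ by a data dependent set $J$ at level $\alpha\in(0,1)$. The *conditional coverage error* of $J$ is
$$\Delta(J)=\mathbf P(y_{\mathbf x}\in J\mid \text{data})-\alpha .$$

Let $X_1$ consist of the relevant columns of the design matrix $X$, and let $\mathbf x^{(1)}$ be the corresponding part of $\mathbf x$. The leverage of $\mathbf x$ is
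$$h=\mathbf x^{(1)\prime}(X_1'X_1)^{-1}\mathbf x^{(1)} .$$
Chatterjee, Gupta and Lahiri (2015), hereafter [CGL15], form an equal tailed interval from the residuals of the adaptive LASSO (ALASSO) of Zou (2006). Their Theorem 3 gives $\Delta(J)=o_P(1)$ when $h\to0$, under conditions that include $p_0^3\log p_0=o(n)$ and a lower bound on the nonzero coefficients. It gives no rate. We ask how far this conclusion can be improved by any procedure.

The answer depends on the length $L$ that one is prepared to spend, and it changes in steps. We define critical lengths $\Lambda_1\le\Lambda_2\le\cdots$, of which $\Lambda_1$ is the length of the shortest set of probability $\alpha$. Under the conditions of Corollary 1,
$$\Lambda_k<L<\Lambda_{k+1}\quad\Longrightarrow\quad\text{the optimal order of }|\Delta(J)|\text{ is } n^{-1/2}+h^k . \tag{1.2}$$
The lower bound applies to sets of any shape, even if $I_n$ is known. The upper bound holds after consistent variable selection, for every full rank design with $p_0\le n/100$. The two agree when $p_0/n=O(h+n^{-1/(2k)})$, which includes every $p_0$ allowed in [CGL15].

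The mean $\mathbf x'\boldsymbol\beta$ is estimated with error $h^{1/2}$, so one might expect the rates $h^{3/2},h^{5/2},\dots$ to have steps of their own for skewed errors. We prove that they never do. Both this fact and the lower bound come from one observation. Length is translation invariant, so a Lagrange multiplier for the minimal length yields a differential inequality that the coverage function of every short set obeys on the whole line.

Smoothness of the error law makes the problem harder. For normal and logistic errors every step has a positive price, and $\Lambda_k\to\infty$. For Laplace errors, and for every bounded density whose second derivative is not a measure, all the $\Lambda_k$ coincide.

We give two applications. Near the normal and logistic laws, the rate in (1.2) is also optimal among unions of $k$ intervals of unrestricted length. For normal errors and well conditioned sign designs, dropping the lower bound on the nonzero coefficients replaces $p_0/n$ by $p_0^2(\log n)/n$ in the rate.

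We now review the closest earlier work. Beran (1992) showed that in regular models the conditional coverage error usually cannot decrease faster than $n^{-1/2}$. Zhang and Politis (2021) obtained a Gaussian approximation to it for bootstrap intervals in (1.1) with $p$ fixed. The quadratic effect of a location error on a symmetric normal interval is classical (Wald and Wolfowitz, 1946). Lei et al. (2018) prove asymptotic conditional validity of conformal intervals. Vovk (2012) and Duchi (2025) give rates for coverage that is averaged over covariates. Ohn (2026) develops a nonparametric minimax theory in which the coverage error is bounded below by a regression rate. To our knowledge, neither the steps in (1.2) nor their locations have been identified before.

The flatness condition used below is a form of higher order orthogonality; see Mackey et al. (2018) and Jin et al. (2025), where normal noise is also an obstacle. The multipliers are those of the generalized Neyman–Pearson lemma (Dantzig and Wald, 1951). The extremal sets in Lemma 4 come from Markov's moment problem (Karlin and Studden, 1966). The sparse priors in Theorem 4 follow the work on linear functionals of Cai and Guo (2017) and Collier et al. (2017).

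Section 2 contains the notation and conditions, and Section 3 the main results. Section 4 computes the critical lengths in three examples. Section 5 concludes, and Section 6 gives the proofs.

## 2. Background and conditions

### 2.1. Notation and conventions

A prime denotes transposition, $D$ differentiation, and $|A|$ the Lebesgue measure, or length, of $A\subset\mathbb R$. Prediction sets are jointly measurable. Any auxiliary randomization is counted as part of the data.

For a Borel function $w:\mathbb R\to[0,1]$, put
$$u_{w,F}(t)=\int w(z+t)\,dF(z)-\alpha .$$
We write $u_{A,F}$ when $w=\mathbb 1_A$, and drop $F$ when it is clear. Thus $\Delta(J)=u_{J,F}(\mathbf x'\boldsymbol\beta)$.

Call $w$ *flat of order $m$* if $D^ju_w(0)=0$ for $0\le j<m$. Let $\mathcal W$ be the class of infinitely differentiable, compactly supported functions with values in $[0,1]$. Define
$$\ell_m(F)=\inf\Big\{\int w:\ w\in\mathcal W\text{ is flat of order }m\Big\},\qquad \Lambda_k(F)=\ell_{2k}(F).$$
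In particular $\ell_0=0$. The definition requires no smoothness of $F$.

Given a class of prediction sets and a set $\Theta_n$ of pairs $(\boldsymbol\beta,F)$, call $r_n$ a *lower rate* if, for some $c>0$ and all large $n$,
$$\inf_J\sup_{\Theta_n}\mathbf P\big(|\Delta(J)|\ge cr_n\big)\ge c .$$
Call $r_n$ *attainable* if some $J$ in the class has $\Delta(J)=O_P(r_n)$ uniformly over $\Theta_n$. A rate with both properties is *optimal*. For a fixed $L>0$, let $\mathcal J(L)$ be the class of sets with $\sup_{\Theta_n}\mathbf E|J|\le L$.

### 2.2. Conditions

Fix an integer $k\ge1$ and a reference d.f. $F_0$. We use the following conditions.

**(C.1)** $F_0$ has mean zero, a finite moment of order $2k$, and a positive, absolutely continuous density $f_0$ with $\mathcal I=\int (Df_0)^2/f_0<\infty$.

**(C.2)** $X_1$ has rank $p_0$, and $1\le p_0\le n/100$.

**(C.3)** For some positive constants $\nu,\gamma,M_0$, we have $n\le p\le n^\nu$, the sparsity level $s$ satisfies $1\le s\le n^{1/2-\gamma}$, and

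- (i) all entries of $X$ and $\mathbf x$ are $\pm1$;
- (ii) $\sum_{i\le n/2}(\mathbf x_i'\mathbf b)^2\ge n\|\mathbf b\|^2/M_0$ whenever $\mathbf b$ has at most $2s$ nonzero entries;
- (iii) the matrix $X_*$ of the first $n$ columns of $X$ has spectral norm at most $\sqrt{M_0n}$.

The unknown error law ranges over the class $\mathcal F$ of mean zero d.f.'s $F$ with a density $f$ such that
$$\|F-F_0\|_\infty\le\eta,\qquad \int z^{2k}dF(z)\le M,\qquad \text{total variation of } f\le M .$$
Here $\eta>0$, and $M$ is any constant for which $F_0$ satisfies the last two inequalities strictly. Such an $M$ exists under (C.1), since $\int|Df_0|\le\sqrt{\mathcal I}$. Members of $\mathcal F$ need not have continuous densities.

For the coefficients, fix any $\boldsymbol\beta^0$ vanishing outside $I_n$ and put
$$\mathcal B_n=\{\boldsymbol\beta:\ \beta_j=0\text{ for }j\notin I_n,\ \|X(\boldsymbol\beta-\boldsymbol\beta^0)\|\le1\}.$$
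A lower bound over $\mathcal B_n\times\mathcal F$ applies even to procedures that know $I_n$, $\boldsymbol\beta^0$ and $F_0$.

Condition (C.3) is used only in Theorem 4. For a suitable $M_0$, a matrix of independent random signs satisfies it with probability tending to one. Condition (C.2) restricts neither the eigenvalues nor the individual leverages of the design. The next result shows that it still permits sample splitting.

**Proposition 2.1.** *Under (C.2) there is a set $S\subset\{1,\dots,n\}$ with at least $n/4$ elements, depending only on $X_1$, such that*
$$\max_{i\in S}\mathbf x_i^{(1)\prime}(X_1'X_1)^{-1}\mathbf x_i^{(1)}\le \frac{2p_0}n,\qquad \sum_{i\notin S}\mathbf x_i^{(1)}\mathbf x_i^{(1)\prime}\succeq \tfrac14X_1'X_1 .$$

## 3. Main results

### 3.1. The critical lengths

**Theorem 1.** *Let $F$ have a bounded density $f$.*

*(a) $0<\ell_1\le\ell_2\le\cdots$, each $\ell_m$ is finite, and $\ell_1$ is the smallest length of a set of probability $\alpha$.*

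*(b) $\ell_{2k-1}=\ell_{2k}$ for every $k\ge1$.*

*(c) If the distributional derivative $D^{2k}f$ is not locally a finite signed measure, then $\Lambda_j=\Lambda_k$ for all $j\ge k$.*

Part (b) says that cancelling a derivative of odd order never costs extra length. No symmetry is assumed. This is why only integer powers of $h$ appear in (1.2).

### 3.2. Optimal coverage accuracy for a given length

We first construct a prediction set $\widehat J$. It uses $k$, $L$, $\alpha$ and a variable selector $\widehat I_n$, but not $F_0$, $\eta$ or $M$. Fix a sequence $w_1,w_2,\dots$ that is dense in $\mathcal W$ for the norm $\int|w|+\sum_{j<2k}\|D^jw\|_\infty$.

1. Apply Proposition 2.1 to the columns in $\widehat I_n$. Let $\widetilde{\boldsymbol\beta}$ be the least squares estimator based on these columns and on the observations outside $S$. Let $\widehat G$ be the empirical d.f. of $e_i=y_i-\mathbf x_i'\widetilde{\boldsymbol\beta}$, $i\in S$.
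2. Find the smallest $B$ for which some convex combination $\widehat w$ of $w_1,\dots,w_B$ satisfies
$$\int\widehat w\le L,\qquad \int\widehat w\,d\widehat G=\alpha,\qquad\int D^j\widehat w\,d\widehat G=0\quad(1\le j<2k). \tag{3.1}$$
Take the lexicographically first solution.
3. In each cell $[i/n,(i+1)/n)$, $i\in\mathbb Z$, keep the initial segment whose length is the integral of $\widehat w$ over the cell. Let $\widehat A$ be the union of these segments, and put $\widehat J=\mathbf x'\widetilde{\boldsymbol\beta}+\widehat A$.

If a step cannot be carried out, put $\widehat J=\emptyset$. In all cases $\widehat J$ is a finite union of intervals and $|\widehat J|\le L$.

**Theorem 2.** *Assume (C.1) and (C.2).*

*(a) If $L<\Lambda_{k+1}(F_0)$, then for every $\eta>0$,*
$$n^{-1/2}+\min(h,1)^k$$
*is a lower rate for $\mathcal J(L)$ over $\mathcal B_n\times\mathcal F$. The second term is a lower rate even if $F=F_0$ is known.*

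*(b) If $L>\Lambda_k(F_0)$, there are $\eta_0,K>0$, not depending on $n$, $X$ or $\mathbf x$, with the following property. For $\eta\le\eta_0$, all $F\in\mathcal F$, all $\boldsymbol\beta$ vanishing outside $I_n$ and all $t>0$,*
$$\mathbf P\Big(|\Delta(\widehat J)|>t\big\{n^{-1/2}+(h+p_0/n)^k\big\}\Big)\le \frac Kt+\mathbf P(\widehat I_n\ne I_n).$$

Any consistent selector may be used in part (b), for instance the ALASSO under conditions that make it consistent. As in [CGL15], the irrelevant coordinates of $\mathbf x$ are unrestricted.

**Corollary 1.** *Assume (C.1), (C.2) and $h\le1$. Consider $\mathcal J(L)$ over $\mathcal B_n\times\mathcal F$, with $\eta$ sufficiently small.*

*(a) If $\Lambda_k(F_0)<L<\Lambda_{k+1}(F_0)$ and $p_0/n=O(h+n^{-1/(2k)})$, the optimal rate is $n^{-1/2}+h^k$.*

*(b) Suppose that $h\asymp n^{-a}$ with $a>0$, that $p_0/n=O(h)$, and that $k=\lceil 1/(2a)\rceil$. Then $n^{-1/2}$ is attainable if $L>\Lambda_k(F_0)$, and is not attainable if $L<\Lambda_k(F_0)$.*

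The average leverage of the design points is $p_0/n$. For a point of this leverage, part (b) identifies the threshold length for root-$n$ accuracy when $p_0\asymp n^{1-a}$, however small $a$ is. By contrast, the bias of the usual residual empirical d.f. can exceed $n^{-1/2}$ once $p_0^2/n\to\infty$ (Mammen, 1996).

For comparison, let $A=[q_-,q_+]$ be the equal tailed interval of a continuous density $f$. Then $u_A(t)=\{f(q_-)-f(q_+)\}t+o(t)$. Unless the two density values agree, the estimation error enters its coverage linearly, even when the quantiles are known.

### 3.3. Unions of intervals

We next restrict the number of components instead of the length. Let $\mathcal J_k$ be the class of prediction sets that are unions of at most $k$ intervals, bounded or not. Let $\mathcal F^*$ consist of those $F\in\mathcal F$ that have $2k$ continuous derivatives and $\|D^{2k}F\|_\infty\le M$, where now also $M>\|D^{2k}F_0\|_\infty$.

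**Theorem 3.** *Let $F_0$ be the standard normal or logistic d.f., assume (C.2), and let $\eta$ be sufficiently small. For $\mathcal J_k$ over $\mathcal B_n\times\mathcal F^*$, the rate $n^{-1/2}+\min(h,1)^k$ is a lower rate, and $n^{-1/2}+(h+p_0/n)^k$ is attainable.*

For these laws, therefore, no prediction interval improves on $n^{-1/2}+\min(h,1)$. In particular, the condition $h\to0$ of [CGL15] is necessary for locally uniform conditional validity of intervals.

### 3.4. Prediction without a minimum signal condition

The oracle property of the ALASSO requires the nonzero coefficients to be detectable. The next result measures what that requirement is worth.

**Theorem 4.** *Let $F_0$ be standard normal, assume (C.3), and let $\eta$ be sufficiently small. Let $\boldsymbol\beta$ range over all vectors with at most $s$ nonzero entries. Then*
$$n^{-1/2}+\Big(\frac{s^2\log n}{n}\Big)^k$$
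*is the optimal rate for $\mathcal J(L)$ with $F\in\mathcal F$, provided that $\Lambda_k(F_0)<L<\Lambda_{k+1}(F_0)$. It is also the optimal rate for $\mathcal J_k$ with $F\in\mathcal F^*$.*

Under (C.3) we have $h\le M_0s/n$, so an oracle attains $n^{-1/2}+(s/n)^k=O(n^{-1/2})$. Without the oracle, an interval attains this accuracy if and only if $s=O(n^{1/4}/\sqrt{\log n})$.

## 4. Examples

**Theorem 5.** *Let $\alpha\in(0,1)$.*

*(a) For the logistic d.f. $F(z)=1/(1+e^{-z})$,*
$$\Lambda_k=2\sum_{j=1}^k\log\frac{j+\alpha}{j-\alpha}.$$

*(b) For the standard normal d.f., $\Lambda_k$ is strictly increasing and $\Lambda_k/\sqrt k\to4\alpha$.*

*(c) For the Laplace density $e^{-|z|}/2$, $\Lambda_k=-2\log(1-\alpha)$ for every $k$.*

At $\alpha=0.9$, the first three logistic values are about $5.89$, $7.83$ and $9.07$. Thus improving $h$ to $h^2$ requires a set about one third longer than the shortest one, and a smaller increase does not improve the order at all. For Laplace errors, an arbitrarily small increase suffices to replace $h$ by any fixed power of $h$, under the condition on $p_0$ in Corollary 1(a).

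## 5. Conclusion

Under the conditions of Corollary 1, the conditional validity established in [CGL15] can be sharpened to the rate $n^{-1/2}+h^k$ and no further, with $k$ determined by the permitted length. The criterion is two sided, as in [CGL15], so overcoverage counts as error. The sets attaining the higher rates may have holes. We offer them as benchmarks and make no claim of computational efficiency.

Two cases are left open. One is the boundary $L=\Lambda_k$. The other is the range in which $p_0/n$ is of larger order than both $h$ and $n^{-1/(2k)}$, where the two bounds of Theorem 2 differ.

## 6. Proofs

The letters $c$ and $K$ denote positive constants that may change from line to line. They do not depend on $n$, $X$, $\mathbf x$, $\boldsymbol\beta$ or the member of $\mathcal F$. Put $\alpha_*=\min(\alpha,1-\alpha)$.

**Proof of Proposition 2.1.** We use Corollary 1.5 of Marcus et al. (2015). It states that if $\sum\mathbf z_i\mathbf z_i'=\mathbf I$ and $\|\mathbf z_i\|^2\le\delta$ for all $i$, then the indices can be split into two parts, over each of which $\sum\mathbf z_i\mathbf z_i'$ has norm at most $(2^{-1/2}+\delta^{1/2})^2$.

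Take $\mathbf z_i=(X_1'X_1)^{-1/2}\mathbf x_i^{(1)}$ and $\delta=2p_0/n\le1/50$. Since $\sum\|\mathbf z_i\|^2=p_0$, at least $n/2$ of these vectors are short, meaning that $\|\mathbf z_i\|^2\le\delta$. Replace each of the others by $n$ copies of $\mathbf z_i/\sqrt n$, and apply the result. One part contains at least $n/4$ of the original short vectors; let $S$ be their index set. Then $\|\sum_S\mathbf z_i\mathbf z_i'\|\le36/50<3/4$, which proves the claim. ∎

**Lemma 1.** *Let $F$ have a bounded density, let $m\ge1$, and put $\Psi_F(w)=(D^ju_{w,F}(0))_{0\le j<m}$.*

*(i) The origin is interior to the convex set $\Psi_F(\mathcal W)$. The function $V(\mathbf v)=\inf\{\int w:w\in\mathcal W,\ \Psi_F(w)=\mathbf v\}$ is finite and continuous near the origin.*

*(ii) There is a real polynomial $Q_m$ of degree at most $m-1$ such that*
$$Q_m(D)u_w(t)\le\int w-\ell_m\qquad\text{for all }w\in\mathcal W,\ t\in\mathbb R. \tag{6.1}$$
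*If $\ell_{m-1}<\ell_m$, its degree is exactly $m-1$.*

**Proof.** The map $\Psi_F$ is affine. If the origin were not interior, some $\mathbf a\ne\mathbf 0$ would satisfy $\mathbf a'\Psi_F(w)\le0$ on $\mathcal W$.

Take $\chi\in\mathcal W$ equal to one on $[-1,1]$, and put $\chi_R=\chi(\cdot/R)$. Then $\Psi_F(\alpha\chi_R)\to\mathbf 0$ as $R\to\infty$. If $\psi$ is smooth, compactly supported and $|\psi|\le\alpha_*$, then $\alpha\chi_R\pm\psi\in\mathcal W$ for large $R$. Hence $\sum_ja_j\int D^j\psi\,dF=0$, that is, $\sum_ja_j(-D)^jf=0$ as a distribution. The Fourier transform of $f$ is nonzero near the origin, so $\mathbf a=\mathbf 0$, a contradiction.

The function $V$ is therefore convex, nonnegative and finite near the origin. So it is continuous there and has a subgradient $(a_0,\dots,a_{m-1})$ at the origin. With $Q_m(\lambda)=\sum a_j\lambda^j$, the subgradient inequality is (6.1) at $t=0$. Applying it to $w(\cdot+t)$, which has the same integral, gives (6.1) for all $t$.

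If $a_{m-1}=0$, then (6.1) shows that $\int w\ge\ell_m$ for every $w\in\mathcal W$ flat of order $m-1$. Thus $\ell_{m-1}=\ell_m$. ∎

**Proof of Theorem 1.** (a) Monotonicity is clear, finiteness follows from Lemma 1, and $\ell_1\ge\alpha/\|f\|_\infty$. Let $A$ be a shortest set of probability $\alpha$. The Neyman–Pearson lemma gives $\ell_1\ge|A|$. Conversely, approximate $\mathbb 1_A$ in $L^1$ by members of $\mathcal W$. Continuity of $V$ then gives $\ell_1\le|A|$.

(b) Suppose the claim fails, and let $m$ be the smallest odd integer with $\ell_m<\ell_{m+1}$. Let $r$ be the largest integer below $m$ with $\ell_r<\ell_{r+1}$; it exists because $\ell_0<\ell_1$. Then $r$ is even and $\ell_{r+1}=\ell_m$. By Lemma 1, $P=Q_{r+1}$ has degree $r$ and $Q=Q_{m+1}$ has degree $m$.

Put $\kappa=(\ell_{m+1}-\ell_m)/2$. For $0<\varepsilon\le\kappa$, choose $w\in\mathcal W$ flat of order $m$ with $\int w\le\ell_m+\varepsilon$, and let $u=u_w$. By (6.1),
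$$P(D)u\le\varepsilon\quad\text{and}\quad q:=Q(D)u\le-\kappa\qquad\text{on }\mathbb R. \tag{6.2}$$

Let $b$ be the leading coefficient of $Q$. Let $g$ solve $Q(D)g=0$ with $D^jg(0)=0$ for $j<m-1$ and $D^{m-1}g(0)=1/b$. Since $D^ju(0)=0$ for $j<m$, variation of constants gives $u(t)=\int_0^tg(t-v)q(v)\,dv$. Differentiating at most $m-1$ times produces no boundary terms. Therefore
$$P(D)u(t)=\int_0^tH(t-v)q(v)\,dv,\qquad H=P(D)g .$$

Now $H(t)=a\,t^{m-1-r}\{1+O(t)\}$ with $a\ne0$, and the exponent $m-1-r$ is even. Hence $H(t)/a\ge t^{m-1-r}/2$ on some interval $[-\delta,\delta]$. Neither $a$ nor $\delta$ depends on $w$. At $t=-\delta\operatorname{sgn}(a)$ we obtain
$$P(D)u(t)\ge\frac{\kappa|a|\,\delta^{m-r}}{2(m-r)} .$$
This contradicts (6.2) for small $\varepsilon$.

(c) It suffices to show that if $\ell_m<\ell_{m+1}$, then $D^jf$ is locally a measure for every $j\le m$. Put $\mu=Q_{m+1}(-D)f$. By (6.1), $\mu(w)\le\int w+K$ for $w\in\mathcal W$. Take $w=(\chi_R\pm\psi)/2$, where $\psi$ is smooth, $|\psi|\le1$ and $\psi$ is supported in $[-R,R]$. This bounds $|\mu(\psi)|$ by a constant depending on $R$, so $\mu$ is locally a measure.

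The polynomial $Q_{m+1}$ has degree $m$. Integrating the definition of $\mu$ $m$ times writes $f$ as a linear combination of an $m$-fold primitive of $\mu$, primitives of $f$ of orders $1,\dots,m$, and a polynomial. So if $D^jf$ is locally a measure and $j<m$, the same is true of $D^{j+1}f$. Induction from $j=0$ finishes the proof. ∎

**Lemma 2.** *Let $F$ have a bounded density, let $m\ge0$, and let $0<L_1<\ell_{m+1}$. There are $c,\rho_0>0$ such that*
$$\max_{0\le l\le m}|u_A(t+l\rho)|\ge c\rho^m \tag{6.3}$$
*for all Borel sets $A$ with $|A|\le L_1$, all $t\in\mathbb R$ and all $0<\rho\le\rho_0$.*

**Proof.** Let $w\in\mathcal W$ with $\int w\le L_1$, and put $u=u_w$, $Q=Q_{m+1}$ and $\kappa=\ell_{m+1}-L_1$. By (6.1), $Q(D)u\le-\kappa$ everywhere. In particular $Q\ne0$. Factor it as $Q(\lambda)=b\prod_{i=1}^r(\lambda-\lambda_i)$, with complex $\lambda_i$ and $r\le m$. If $r=0$, then $|u|\ge\kappa/|b|$ everywhere.

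If $r\ge1$, let $T_\rho u=u(\cdot+\rho)$. We have
$$(T_\rho-e^{\lambda\rho})u(t)=\int_0^\rho e^{\lambda(\rho-v)}(D-\lambda)u(t+v)\,dv .$$
Iterating this identity gives
$$b\prod_{i=1}^r(T_\rho-e^{\lambda_i\rho})u(t)=\int_{[0,\rho]^r}e^{\sum\lambda_i(\rho-v_i)}\,Q(D)u\Big(t+\sum v_i\Big)\,d\mathbf v .$$
Choose $\rho_0\le1$ so that, for $\rho\le\rho_0$, the exponential in the integral has real part at least $1/2$ and $|e^{\lambda_i\rho}|\le2$. The right side then has modulus at least $\kappa\rho^r/2$. The left side has modulus at most $3^r|b|\max_{l\le r}|u(t+l\rho)|$. This proves (6.3) for $w$.

By truncation and mollification, $\mathbb 1_A$ is an $L^1$ limit of such functions $w$. Since $f$ is bounded, $u_w\to u_A$ uniformly. ∎

**Lemma 3.** *Let $u$ have $m$ continuous derivatives, with $|D^mu|\le B$. For real $d,d_1,\dots,d_N$, put*
$$\bar u(t)=N^{-1}\sum_iu(t+d_i),\qquad \tau=|d|+\Big(N^{-1}\sum_i|d_i|^m\Big)^{1/m}.$$
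*Then, for a constant $K_m$ depending only on $m$,*
$$|u(d)|\le K_m\Big\{\sum_{j<m}\tau^j|D^j\bar u(0)|+B\tau^m\Big\}.$$

**Proof.** Put $a_j=\tau^j|D^ju(0)|$. Expand $D^ju(d_i)$ about zero and average over $i$. Since $N^{-1}\sum|d_i|^l\le\tau^l$ for $l\le m$,
$$a_j\le\tau^j|D^j\bar u(0)|+\sum_{j<l<m}a_l+B\tau^m .$$
Downward induction on $j$ bounds each $a_j$ as required. Finally, $|u(d)|\le\sum_{j<m}a_j+B\tau^m$. ∎

**Proof of Theorem 2(a).** We use the following consequence of the union bound.

> **(T)** Suppose that $\mathbf P_*(E_0\cup\dots\cup E_m)\ge\pi$, and that each $\mathbf P_l$ is within total variation distance $\pi/(2m+2)$ of $\mathbf P_*$. Then $\max_l\mathbf P_l(E_l)\ge\pi/(2m+2)$.

Let $\mathbf P_*$ be the law of the data under $(\boldsymbol\beta^0,F_0)$. By Theorem 1(b), $\Lambda_{k+1}=\ell_{2k+1}$. Fix $L_1\in(L,\ell_{2k+1})$. For $J\in\mathcal J(L)$, Markov's inequality gives
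$$\mathbf P_*(|J|\le L_1)\ge\pi:=1-L/L_1 .$$

*The leverage term.* We may assume $h>0$. Let $\mathbf v$ equal $(X_1'X_1)^{-1}\mathbf x^{(1)}/h$ on $I_n$ and zero elsewhere. Then $\mathbf x'\mathbf v=1$ and $\|X\mathbf v\|^2=1/h$. Put
$$\rho=c_1\min(h,1)^{1/2},\qquad\boldsymbol\beta^l=\boldsymbol\beta^0+l\rho\mathbf v\quad(0\le l\le2k),$$
and let $\mathbf P_l$ be the law under $(\boldsymbol\beta^l,F_0)$.

We have $\|X(\boldsymbol\beta^l-\boldsymbol\beta^0)\|\le2kc_1$. Also $\int\{f_0^{1/2}(z-a)-f_0^{1/2}(z)\}^2dz\le\mathcal Ia^2/4$ for every $a$. Squared Hellinger distance is subadditive over products, so $\mathbf P_l$ is within total variation distance $kc_1\sqrt{\mathcal I}$ of $\mathbf P_*$.

Choose $c_1$ so small that $\boldsymbol\beta^l\in\mathcal B_n$, $\rho\le\rho_0$ and the distance condition in (T) holds. By Lemma 2, the events
$$E_l=\{|u_{J,F_0}(\mathbf x'\boldsymbol\beta^0+l\rho)|\ge c\rho^{2k}\},\qquad 0\le l\le 2k,$$
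cover $\{|J|\le L_1\}$. Under $\mathbf P_l$, the event $E_l$ is $\{|\Delta(J)|\ge c\rho^{2k}\}$. So (T) gives the lower rate $\min(h,1)^k$. This argument uses only $F_0$, and it is also valid for $k=0$.

*The term $n^{-1/2}$.* Let $U$ be the uniform d.f. on $[-L_1/\alpha,L_1/\alpha]$. Put $F_1=(1-\theta)F_0+\theta U$ with $\theta=c_2n^{-1/2}$. Then $F_1\in\mathcal F$ for large $n$. Since $f_0$ is positive and continuous, $\chi^2(F_1,F_0)\le K\theta^2$. Hence the law under $(\boldsymbol\beta^0,F_1)$ is within total variation distance $Kc_2$ of $\mathbf P_*$.

If $|J|\le L_1$, every translate of $J$ has $U$-probability at most $\alpha/2$. Therefore
$$u_{J,F_1}-(1-\theta)u_{J,F_0}=\theta\,u_{J,U}\le-\theta\alpha/2. \tag{6.4}$$
At $\mathbf x'\boldsymbol\beta^0$, one of $|u_{J,F_0}|$ and $|u_{J,F_1}|$ is thus at least $\theta\alpha/4$. For small $c_2$, (T) gives the lower rate $n^{-1/2}$. Using the larger of the two bounds for each $n$ completes the proof. ∎

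**Proof of Theorem 2(b).** Put $m=2k$. For the moment, let $S$ be any nonrandom set of $N\ge n/4$ indices, and let $\widetilde{\boldsymbol\beta}$ be any estimator computed from the other observations. Put
$$d=\mathbf x'(\boldsymbol\beta-\widetilde{\boldsymbol\beta}),\qquad d_i=\mathbf x_i'(\boldsymbol\beta-\widetilde{\boldsymbol\beta})\quad(i\in S),$$
and define $\tau$ as in Lemma 3. Let $G=N^{-1}\sum_SF(\cdot-d_i)$ and $Z=\|\widehat G-G\|_\infty$.

Given $\widetilde{\boldsymbol\beta}$, the residuals $e_i=\epsilon_i+d_i$ are independent with average d.f. $G$. Symmetrization and Doob's inequality give $\mathbf EZ\le4N^{-1/2}$. Also $\|G-F\|_\infty\le M\tau$. We claim that
$$|\Delta(\widehat J)|\le K(Z+\tau^{m}+n^{-1}). \tag{6.5}$$

We first show that (3.1) is feasible with a bounded $B$. Choose $w^*\in\mathcal W$ flat of order $m$ for $F_0$, with $\int w^*<L$. By Lemma 1, there are $m+1$ members of $\mathcal W$ whose images under $\Psi_{F_0}$ span a simplex with the origin in its interior. Replace each such $w$ by $(1-\varepsilon)w^*+\varepsilon w$. This rescales the simplex about the origin and, for small $\varepsilon$, makes all the integrals less than $L$.

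These are open conditions, so the $m+1$ functions may be taken among $w_1,\dots,w_{B_0}$ for some $B_0$. For any d.f.'s $G_1$ and $G_2$,
$$\Big|\int D^jw\,d(G_1-G_2)\Big|\le\|G_1-G_2\|_\infty\int|D^{j+1}w| . \tag{6.6}$$
Hence, for some $\eta_0>0$, the simplex still contains the origin when $F_0$ is replaced by any d.f. within distance $3\eta_0$ of it.

Let $\Omega=\{Z\le\eta_0,\ \tau\le\min(1,\eta_0/M)\}$. Outside $\Omega$, (6.5) holds because $|\Delta|\le1$. On $\Omega$ we have $\|\widehat G-F_0\|_\infty\le3\eta_0$, so $\widehat w$ is a convex combination of $w_1,\dots,w_{B_0}$.

On $\Omega$, apply Lemma 3 to $u=u_{\widehat w,F}$, for which $\bar u=u_{\widehat w,G}$ and $|D^mu|\le K$. By (3.1) and (6.6), $|D^j\bar u(0)|\le KZ$ for $j<m$. Thus $|u(d)|\le K(Z+\tau^m)$.

The primitive of $\mathbb 1_{\widehat A}-\widehat w$ has compact support and is bounded by $1/n$. Integration by parts gives $|u_{\widehat A,F}-u_{\widehat w,F}|\le M/n$. Since $\Delta(\widehat J)=u_{\widehat A,F}(d)$, this proves (6.5).

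Now let $S$ and $\widetilde{\boldsymbol\beta}$ be those of Step 1, computed with $I_n$ in place of $\widehat I_n$. Then $d$ and the $d_i$ are linear combinations of the errors. By Proposition 2.1, the sums of their squared coefficients are at most $4h$ and $8p_0/n$ respectively. The Marcinkiewicz–Zygmund inequality gives
$$\mathbf E\tau^{2k}\le K(h+p_0/n)^k. \tag{6.7}$$
On $\{\widehat I_n=I_n\}$, the resulting set coincides with $\widehat J$. The theorem follows from (6.5), (6.7) and Markov's inequality. ∎

**Proof of Corollary 1.** Since $I_n$ is fixed over $\mathcal B_n$, we may take $\widehat I_n=I_n$. Part (a) and the first claim of (b) then follow from Theorem 2. If $L<\Lambda_k$, the leverage argument with $k-1$ in place of $k$ gives the lower rate $h^{k-1}$. This is of larger order than $n^{-1/2}$, because $a(k-1)<1/2$. ∎

**Lemma 4.** *Let $F$ be standard normal or logistic. Put $\xi(z)=z$ in the first case and $\xi=F$ in the second.*

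*(i) No set with fewer than $m$ boundary points is flat of order $m$.*

*(ii) There is a union $A_k$ of $k$ bounded open intervals, with $2k$ distinct endpoints, that is flat of order $2k$. It has the form $\{R(\xi)f>1\}$ for a polynomial $R$ of degree less than $2k$.*

*(iii) $|A_k|=\Lambda_k<\Lambda_{k+1}$.*

**Proof.** In both cases $D^jf=p_j(\xi)f$, where $p_j$ is a polynomial of exact degree $j$. Also $D^ju_w(0)=(-1)^j\int(w-\alpha)D^jf$. So $w$ is flat of order $m$ if and only if
$$\int(w-\alpha)P(\xi)f=0\quad\text{for all polynomials }P\text{ of degree less than }m. \tag{6.8}$$
If $\mathbb 1_A-\alpha$ changes sign fewer than $m$ times, the polynomial with simple zeros at the corresponding values of $\xi$ violates (6.8). This proves (i).

Next minimize $\int P(\xi)\{\alpha-\mathbb 1(P(\xi)<0)\}f$ over monic polynomials of degree $2k$. This functional is convex, coercive and differentiable in the coefficients. At a minimizer $P$, the first order conditions say that $A_k=\{P(\xi)<0\}$ satisfies (6.8) with $m=2k$. By (i), $P$ has $2k$ simple zeros in the range of $\xi$. Hence $A_k$ consists of $k$ bounded intervals.

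Write $1/f=\psi(\xi)$. Then $\psi(\xi)=\sqrt{2\pi}e^{\xi^2/2}$ or $\psi(\xi)=\xi^{-1}+(1-\xi)^{-1}$, and in both cases $D^{2k}\psi>0$. Let $R$ be the polynomial of degree less than $2k$ that interpolates $\psi$ at the zeros of $P$. By the interpolation remainder formula, $g=1-R(\xi)f$ has the same sign as $P(\xi)$. This proves (ii).

If $w\in\mathcal W$ is flat of order $2k$, then (6.8) gives
$$\int w-|A_k|=\int(w-\mathbb 1_{A_k})g=\int|w-\mathbb 1_{A_k}|\,|g| . \tag{6.9}$$
Hence $\Lambda_k\ge|A_k|$. The derivatives of $f$ are bounded, so $L^1$ approximation of $\mathbb 1_{A_k}$ and continuity of $V$ give the reverse inequality.

Suppose that $\ell_{2k+1}=\ell_{2k}$. By (6.9), a minimizing sequence for $\ell_{2k+1}$ has a subsequence converging to $\mathbb 1_{A_k}$ almost everywhere. By dominated convergence in (6.8), $A_k$ is then flat of order $2k+1$. This contradicts (i). ∎

**Proof of Theorem 3.** Let $\mathcal A_k$ be the class of sets $\bigcup_{i\le k}(a_i,b_i)$ with $-\infty\le a_1\le b_1\le\dots\le b_k\le\infty$. For these sets,
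$$u_{A,F}(t)=\sum_i\{F(b_i-t)-F(a_i-t)\}-\alpha .$$

*Lower bound.* The vector $(D^ju_{A,F_0}(0))_{0\le j\le2k}$ is continuous on the compact set of endpoints, and by Lemma 4(i) it never vanishes. Since $\mathcal A_k$ is translation invariant, $\max_{j\le2k}|D^ju_{A,F_0}(t)|\ge c$ for all $A$ and $t$. Moreover, $\rho^{-j}(T_\rho-1)^ju_{A,F_0}$ is uniformly within $K\rho$ of $D^ju_{A,F_0}$. So (6.3) holds on $\mathcal A_k$ with $m=2k$. The leverage argument for Theorem 2(a) now applies with $\pi=1$.

For the term $n^{-1/2}$, fix $2k+1$ disjoint compact intervals. Let $U_i$ be a mean zero law, with a smooth compactly supported density, that gives mass at least $1-\alpha_*/2$ to the $i$th interval. For any $A\in\mathcal A_k$, one of these intervals contains no endpoint of $A$. For that $i$, $|u_{A,U_i}(0)|\ge\alpha_*/2$. The laws $(1-\theta)F_0+\theta U_i$, with $\theta=c_2n^{-1/2}$, belong to $\mathcal F^*$ for large $n$. Apply (T) to $F_0$ and these laws, using the identity in (6.4).

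*Upper bound.* Take $m=2k$ and regard $\Psi_F$ as a function of the $2k$ endpoints. At the endpoints $z_i$ of $A_k$, the Jacobian of $\Psi_{F_0}$ is $(f_0(z_i)p_j(\xi(z_i)))$ up to row and column signs. It is therefore nonsingular.

By the Landau–Kolmogorov inequality, $\|D^j(F-F_0)\|_\infty\le K\eta^{1-j/(2k)}$ for $F\in\mathcal F^*$ and $j<2k$. For small $\eta$, the map $\mathbf v\mapsto\mathbf v-\Psi_F(\Psi_{F_0}^{-1}(\mathbf v))$ thus sends a small closed ball about the origin into itself. By Brouwer's theorem, some $A_F\in\mathcal A_k$ is flat of order $2k$ for $F$. Consequently $|u_{A_F,F}(t)|\le Kt^{2k}$ for all $t$.

Use the notation of the proof of Theorem 2(b), and put $\rho=n^{-1/(4k)}+(h+p_0/n)^{1/2}$. Let $\widehat A$ minimize $\max_{0\le l<2k}|u_{A,\widehat G}(l\rho)|$ over $\mathcal A_k$; this criterion takes finitely many values. Put $J=\mathbf x'\widetilde{\boldsymbol\beta}+\widehat A$.

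We have $|u_{A,\widehat G}-u_{A,G}|\le2kZ$ on $\mathcal A_k$. Comparison with $A_F$ shows that $\bar u=u_{\widehat A,G}$ satisfies
$$\max_{0\le l<2k}|\bar u(l\rho)|\le K\{Z+(\rho+\tau)^{2k}\}.$$
Since $|D^{2k}\bar u|\le2kM$, Taylor expansion and inversion of a fixed Vandermonde matrix give the same bound for $\rho^j|D^j\bar u(0)|$, $j<2k$. By Lemma 3,
$$|\Delta(J)|\le K(1+\tau/\rho)^{2k}\{Z+(\rho+\tau)^{2k}\}. \tag{6.10}$$
Now $\tau=O_P(\rho)$ by (6.7), and $Z=O_P(\rho^{2k})$, both uniformly. Hence $\Delta(J)=O_P(\rho^{2k})$. ∎

**Proof of Theorem 4.** *Upper bound.* Take $S=\{i:i>n/2\}$. Let $\widetilde{\boldsymbol\beta}$ minimize the residual sum of squares of the other observations over vectors with at most $s$ nonzero entries. Put $\mathbf b=\widetilde{\boldsymbol\beta}-\boldsymbol\beta$ and $W=\|\sum_{i\le n/2}\mathbf x_i\epsilon_i\|_\infty$. By (C.3)(ii) and the definition of $\widetilde{\boldsymbol\beta}$,
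$$\frac{n\|\mathbf b\|_1^2}{2sM_0}\le\sum_{i\le n/2}(\mathbf x_i'\mathbf b)^2\le2W\|\mathbf b\|_1 .$$
Symmetrization and the maximal inequality for Rademacher sums give $\mathbf EW\le K\sqrt{n\log n}$. Hence $\tau\le2\|\mathbf b\|_1=O_P(s\sqrt{(\log n)/n})$. For $\mathcal J(L)$, use (6.5). For $\mathcal J_k$, use (6.10) with $\rho=n^{-1/(4k)}+s\sqrt{(\log n)/n}$.

*Lower bound.* The term $n^{-1/2}$ is obtained as before, with $\boldsymbol\beta^0=\mathbf 0$. For the other term, put
$$\rho=\frac{s}{2k}\Big(\frac{\gamma\log n}{M_0n}\Big)^{1/2},$$
which tends to zero. Take $s$ disjoint blocks of $b=\lfloor n/s\rfloor$ indices among the first $n$. For $0\le l\le2k$, define a prior as follows. Choose one index $j$ uniformly and independently in each block, set $\beta_j=x_jl\rho/s$, and set all other coefficients to zero. Then $\mathbf x'\boldsymbol\beta=l\rho$ with probability one.

Let $\mathbf P_l$ be the resulting mixture law with standard normal errors, and let $\mathbf P_*$ be the law at $\boldsymbol\beta=\mathbf 0$. Identify $\boldsymbol\beta$ with its first $n$ coordinates, and let $\boldsymbol\zeta\sim N(\boldsymbol\beta,(M_0n)^{-1}\mathbf I)$. By (C.3)(iii), the data can be generated by adding to $X_*\boldsymbol\zeta$ an independent $N(\mathbf 0,\mathbf I-X_*X_*'/(M_0n))$ vector.

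The chi-squared divergence for the data is therefore at most that for $\boldsymbol\zeta$. With $a^2=M_0n(l\rho/s)^2\le\gamma\log n$, this gives
$$1+\chi^2(\mathbf P_l,\mathbf P_*)\le\Big(1+\frac{e^{a^2}-1}{b}\Big)^s\le\exp(2n^{-\gamma})\to1 .$$
Inequality (6.3) holds with $m=2k$, both for sets of length at most $L_1<\Lambda_{k+1}$ and on $\mathcal A_k$. By (T), some mixture gives probability at least $c$ to $\{|\Delta(J)|\ge c\rho^{2k}\}$. The same is then true of one of its components. ∎

**Proof of Theorem 5.** (a) Write the image of $A_k$ under $F$ as $\bigcup_{i\le k}(a_i,b_i)\subset(0,1)$. Condition (6.8) becomes $\sum_i(b_i^j-a_i^j)=\alpha$ for $1\le j\le2k$. Expanding logarithms, we obtain
$$\Pi(z):=\prod_{i=1}^k\frac{1-b_iz}{1-a_iz}=(1-z)^\alpha+O(z^{2k+1}).$$
Only one ratio of polynomials of degree at most $k$ has this property. It is the classical Padé approximant (Baker and Graves-Morris, 1996)
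$$\Pi(z)=\frac{{}_2F_1(-k,-k-\alpha;-2k;z)}{{}_2F_1(-k,-k+\alpha;-2k;z)} .$$
The leading coefficients give $\Pi(\infty)=\prod_{j\le k}(j+\alpha)/(j-\alpha)$. The Chu–Vandermonde identity ${}_2F_1(-k,b;c;1)=(c-b)_k/(c)_k$ gives $\Pi(1)=1/\Pi(\infty)$. By Lemma 4,
$$\Lambda_k=\sum_i\log\frac{b_i(1-a_i)}{a_i(1-b_i)}=\log\frac{\Pi(\infty)}{\Pi(1)}=2\sum_{j=1}^k\log\frac{j+\alpha}{j-\alpha}.$$

(b) Strict monotonicity is part of Lemma 4. Let $\mathcal P_N$ be the space of functions $P(t)e^{-Nt^2}$ with $P$ a polynomial of degree at most $N$. We use two known facts.

- Every continuous function vanishing outside $(-1,1)$ is the uniform limit on $\mathbb R$ of a sequence $W_N\in\mathcal P_N$ (Lubinsky and Saff, 1988).
- For each $\varepsilon>0$, $\int_{|t|>1+\varepsilon}|W|\le o(1)\int_{|t|\le1+\varepsilon}|W|$ as $N\to\infty$, uniformly in $W\in\mathcal P_N$ (Mhaskar and Saff, 1987).

By the second fact, the convergence in the first also holds in $L^1$.

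Put $N=2k-1$ and $B_k=A_k/\sqrt{2N}$. It suffices to prove that $|B_k|\to2\alpha$. By (6.8), $\int_{B_k}W=\alpha\int W$ for all $W\in\mathcal P_N$. Hence, for every continuous $\psi:\mathbb R\to[0,1]$ vanishing outside $(-1,1)$,
$$|B_k|\ge\int_{B_k}\psi=\alpha\int\psi+o(1).$$
So $\liminf|B_k|\ge2\alpha$.

By Lemma 4(ii), $B_k=\{W>1\}$ for some $W\in\mathcal P_N$. For this $W$,
$$|B_k|=\int\{\alpha W-(W-1)_+\}.$$
The integrand is at most $\min\{\alpha,\ |W|,\ 1-\alpha_*|W|\}$. Let $I_1$ and $I_2$ be the integrals of $|W|$ over $\{|t|\le1+\varepsilon\}$ and over its complement. Then
$$0\le|B_k|\le2(1+\varepsilon)-\alpha_*I_1+I_2,\qquad I_2=o(I_1).$$
Hence $I_1$ is bounded and $I_2\to0$. Finally, $|B_k|\le2\alpha(1+\varepsilon)+I_2$, so $\limsup|B_k|\le2\alpha$.

(c) The shortest set of probability $\alpha$ is $[-q,q]$ with $q=-\log(1-\alpha)$. Take two symmetric intervals, one slightly shorter and one slightly longer than $[-q,q]$. Approximate their indicators in $L^1$ by even members of $\mathcal W$ that equal $\alpha$ near zero. A convex combination $w$ of the two approximations has $u_w(0)=0$, and $\int w$ can be made arbitrarily close to $2q$.

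Since $f-D^2f$ is the unit mass at zero, $u_w-D^2u_w=w-\alpha$, which vanishes near zero. By symmetry, $Du_w(0)=0$. Hence $u_w$ vanishes on a neighbourhood of zero, and $w$ is flat of every order. So $\Lambda_k=2q$ for all $k$. ∎
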